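# Regulation and Tracking via Lookahead Simulation: Stable Nonlinear Plants and the Reach of Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Newton-Raphson tracking controller of Wardi, Seatzu, Egerstedt and Buckley. They bounded its error for memoryless plants, and showed that long lookahead horizons give regulation of stable linear plants. We extend both results to nonlinear multivariable dynamic plants. If the plant's memory beyond the horizon has relative size less than one, then at every controller speed constant references are tracked, and for time-varying references the output error has an explicit bound. The threshold one cannot be raised. Long horizons meet this condition semiglobally for smooth stable plants whose steady-state map is a diffeomorphism. For a class of monotone single-input plants we find the exact horizons that give global regulation under all time-varying speeds. Finally, we determine which linear plants, stable or not, are stabilized by all long horizons at a given speed that is not a pole. This classification covers every minimal single-input-single-output plant and almost every square multivariable plant.

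## I. Introduction

An integrator removes steady-state errors, but when it acts alone its gain usually has to be small [6]. Ref. [1] proposed to choose the gain by the Newton-Raphson method and to feed the integrator with a predicted error. Let $g(x,u)$ be the output that the plant would produce $T$ seconds ahead if it started at $x$ and its input were held at $u$. Given a reference $r(t)$ and a speed $\alpha>0$, the controller is

$$\dot u(t)=\alpha\Big(\frac{\partial g}{\partial u}(x(t),u(t))\Big)^{-1}\big(r(t+T)-g(x(t),u(t))\big).\tag{1}$$

Three results were proved in [1]. For memoryless plants, its Proposition 1 and the subsequent remark give

$$\limsup_{t\to\infty}\|r(t)-y(t)\|\le\frac1\alpha\sup_t\|\dot r(t)\|.\tag{2}$$

For stable Linear, Time-Invariant (LTI) plants and $\alpha=1$, its Lemmas 1 and 2 show that all sufficiently long horizons give tracking of constants. Its Proposition 2 finds the exact stability region for one second-order plant. The choice of $T$, and the classification of the plants for which (1) converges, were posed as open problems.

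Later work has concentrated on large $\alpha$. Ref. [2] gives a sufficient condition for stability of linear plants at high speeds. It also bounds the tracking error of nonlinear plants, in terms of quantities measured along the closed-loop trajectory. Refs. [3], [4] treat differentially flat plants with a predictor built from the flat dynamics, and observe that chains of at most four integrators are stabilized at high speeds.

Here we keep the controller and the predictor of [1], and make no assumption that $\alpha$ is large. The results are the following.

1. Propositions 1 and 2 extend Eq. (2) and the long-horizon lemmas of [1] to stable nonlinear plants, at all speeds simultaneously. The bound concerns the actual output, and its constants are open-loop quantities.
2. Proposition 3 concerns monotone single-input plants satisfying Assumption 3. Global regulation holds for all time-varying speeds if and only if every step-up response has overtaken the reverse step-down response by time $T$.
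3. Propositions 4 and 5 replace the stability hypothesis in Lemma 1 of [1] by necessary and sufficient conditions, for single-input plants and for generic multivariable plants.

Some of the ideas have precedents. Step-response rules for the horizon are known in linear discrete-time predictive control [5]. Gain-independent small-gain conditions were obtained for feedback optimization in [7], [8]. The limsup/liminf argument in Proposition 3 comes from the small-gain theorem for monotone systems [9], and the sign condition in Proposition 4 has the form of the parity condition of [10].

Section II contains the results and their proofs. Section III applies them to examples and proves sharpness, and Section IV concludes.

## II. Regulation and Tracking

Consider the plant

$$\dot x=f(x,u),\qquad y=h(x,u),\tag{3}$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^k$. Write $z=(x,u)$. Norms are Euclidean, the subscripts $x,u,\tau$ denote partial derivatives, and $r$ is continuously differentiable. The next assumption holds throughout.

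**Assumption 1.** The functions $f$ and $h$ are $C^2$. For every compact $U\subset\mathbb R^k$ there is $K$ such that $x^\top f(x,u)\le K(1+\|x\|^2)$ on $\mathbb R^n\times U$.

Thus a bounded input cannot cause finite escape. Let $\phi(z,\tau)$ be the state reached from $x$ after $\tau$ seconds under the constant input $u$. Define

$$p(z,\tau)=h(\phi(z,\tau),u),\qquad S=p_u,\qquad g(z)=p(z,T),\qquad J(z)=S(z,T).$$

With $e(t):=r(t+T)-g(z(t))$, Eq. (1) reads $J\dot u=\alpha e$.

Ref. [1] suggests varying $\alpha$ during a run, so we allow this. A *schedule* is a positive, piecewise continuous function $\alpha(t)$ with $\int_0^\infty\alpha=\infty$. Positive constants are schedules.

### A. The plant as a dynamical system

The flow property of $\phi$ gives $p_\tau=p_xf$. Hence, for a continuous and piecewise $C^1$ input, the derivative of $p(z(\sigma),\theta-\sigma)$ in $\sigma$ is $S(z(\sigma),\theta-\sigma)\dot u(\sigma)$. Integration gives a form of the nonlinear variation-of-constants formula: for $t_1\le t_2\le\theta$,

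$$p(z(t_2),\theta-t_2)=p(z(t_1),\theta-t_1)+\int_{t_1}^{t_2}S(z(\sigma),\theta-\sigma)\dot u(\sigma)\,d\sigma.\tag{4}$$

The drift of the prediction is $q(t):=(g_xf)(z(t))=p_\tau(z(t),T)$. The following assumption measures how strongly it depends on past input changes. It refers to a closed set $Z\subset\mathbb R^{n+k}$.

**Assumption 2.** 1). On $Z$, the matrix $J$ is nonsingular and $J^{-1}$ is bounded. There is a bounded measurable $\nu$ with $\|S(z,\tau)J(z)^{-1}\|\le\nu(\tau)$ for $z\in Z$, $\tau\in[0,T]$.

2). There is an integrable $w\ge0$ such that every plant trajectory in $Z$ with a continuous, piecewise $C^1$ input satisfies

$$\|q(t)\|\le\beta e^{-ct}+\int_0^tw(t-\sigma)\|J(z(\sigma))\dot u(\sigma)\|\,d\sigma,\tag{5}$$

where $\beta,c>0$ may depend on $z(0)$.

Put $\lambda:=\int_0^T\nu$ and $\kappa:=\int_0^\infty w$.

One way to find $w$ is to take $t_1=0$ and $t_2=t$ in (4), and differentiate in $\theta$ at $t+T$. This gives

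$$q(t)=p_\tau(z(0),T+t)+\int_0^tS_\tau(z(\sigma),T+t-\sigma)\dot u(\sigma)\,d\sigma.$$

So if $p_\tau(z(0),\cdot)$ decays exponentially, (5) holds whenever

$$w(\theta)\ge\sup_{z\in Z}\|S_\tau(z,T+\theta)J(z)^{-1}\|.\tag{6}$$

**Proposition 1.** *Suppose that Assumption 2 holds with $\kappa<1$. A closed-loop trajectory that does not leave $Z$ exists for all $t\ge0$, and has the following properties.*

*(i) If $\alpha>0$ is constant and $\rho:=\limsup_{t\to\infty}\|\dot r(t)\|<\infty$, then*

$$\limsup_{t\to\infty}\|e(t)\|\le\frac{\rho}{\alpha(1-\kappa)},\qquad
\limsup_{t\to\infty}\|r(t)-y(t)\|\le\Big(\frac1\alpha+\lambda\Big)\frac{\rho}{1-\kappa}.\tag{7}$$

*(ii) If $\alpha$ is any schedule and $\dot r$ is integrable, then $u(t)$ converges and $r(t)-y(t)\to0$.*

*Proof.* By (1),

$$\dot e=\dot r(t+T)-\alpha e-q.\tag{8}$$

Hence $\frac{d}{dt}\|e\|\le-\alpha\|e\|+\|\dot r(t+T)\|+\|q\|$ almost everywhere. Integrate, and use (5) with $J\dot u=\alpha e$ and Fubini's theorem, to obtain

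$$\|e(t)\|+(1-\kappa)\int_0^t\alpha\|e\|\le\|e(0)\|+\frac\beta c+\int_T^{t+T}\|\dot r\|.\tag{9}$$

Since $J^{-1}$ is bounded, $\dot u$ is integrable on every bounded interval of existence. By Assumption 1, $z(t)$ then has a limit at the end of such an interval. The limit lies in $Z$, so the solution can be continued. This proves global existence.

Eq. (4) with $t_1=t$ and $t_2=\theta=t+T$ gives

$$\|r(t+T)-y(t+T)\|\le\|e(t)\|+\int_t^{t+T}\nu(t+T-\sigma)\,\alpha(\sigma)\|e(\sigma)\|\,d\sigma.\tag{10}$$

For (i), Eq. (8) implies

$$\|e(t)\|\le e^{-\alpha t}\|e(0)\|+\int_0^te^{-\alpha(t-\sigma)}\big(\|\dot r(\sigma+T)\|+\|q(\sigma)\|\big)d\sigma.\tag{11}$$

Let $E(t)=\max_{[0,t]}\|e\|$. By (5) and (11),
$$E(t)\le\|e(0)\|+(\sup\|\dot r\|+\beta)/\alpha+\kappa E(t).$$
Thus $\bar e:=\limsup\|e\|$ is finite. Now (5) gives $\limsup\|q\|\le\alpha\kappa\bar e$, and (11) gives $\bar e\le\rho/\alpha+\kappa\bar e$. This is the first bound in (7). The second follows from (10).

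For (ii), Eq. (9) shows that $\alpha\|e\|$ is integrable on $[0,\infty)$. So are $\dot u$, $q$ and $\dot e$, by (1), (5) and (8). Hence $u$ and $e$ converge. The limit of $e$ is zero because $\int\alpha=\infty$, and (10) completes the proof. ∎

*Remarks:* 1). For a memoryless plant we may take $T=\kappa=\lambda=0$, and (7) reduces to (2).

2). Consider an LTI plant $(A,B,C)$ with $A$ Hurwitz. Then $S(\tau)=\int_0^\tau Ce^{A\sigma}B\,d\sigma$. If $S(T)$ is nonsingular, (6) applies on the whole space with

$$\kappa=\int_T^\infty\|Ce^{A\tau}B\,S(T)^{-1}\|\,d\tau.\tag{12}$$

The condition $\kappa<1$ makes the horizon in [1] explicit and independent of $\alpha$.

We next verify the hypotheses of Proposition 1, including confinement to $Z$, for two classes of nonlinear plants.

**Proposition 2.** *(a) Suppose that:*

- *every constant input $u$ has a globally asymptotically stable equilibrium $\bar x(u)$ at which $f_x$ is Hurwitz;*
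- *the states reachable from a bounded set, by inputs with values in a bounded set, form a bounded set;*
- *$\bar y(u):=h(\bar x(u),u)$ is a diffeomorphism of $\mathbb R^k$.*

*Then for every $R>0$ there are a compact set $Z$ and constants $\bar T,K,c>0$ with the following property. For all $T\ge\bar T$, Assumption 2 holds on $Z$ with $\kappa\le Ke^{-cT}<1$ and $\lambda\le T+K$. Moreover, if $\|z(0)\|\le R$ and $\sup\|r\|\le R$, the trajectory stays in $Z$ under every schedule.*

*(b) Suppose that $h=h(x)$, and that everywhere $\|f_u\|\le L_1$, $\|h_x\|\le L_2$ and $\|J^{-1}\|\le\mu$. Suppose that along every plant trajectory the transition matrix of $f_x$ satisfies $\|\Psi(t,\sigma)\|\le Me^{-c(t-\sigma)}$ for $t\ge\sigma$, where $c>0$. Put $\Gamma=\mu ML_1L_2/c$.*

*Then Assumption 2 holds on $Z=\mathbb R^{n+k}$ with $\kappa=\Gamma e^{-cT}$ and $\lambda=\Gamma T$. If $\kappa<1$, $\alpha$ is constant, and $r,\dot r$ are bounded, then $z(t)$ is bounded.*

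*Proof.* (a) The equilibrium is unique, so $\bar x$ is $C^2$ by the implicit function theorem. Choose $R'$ larger than both $R$ and $\max_{\|u\|\le R}\|\bar y(u)\|$. The set $U=\{u:\|\bar y(u)\|\le R'\}$ is compact. Let $X$ be a closed ball containing all states reachable from $\{\|x\|\le R\}$ with inputs in $U$, and let $Z=X\times U$.

For $u_0\in U$, a quadratic Lyapunov function for $f_x(\bar x(u_0),u_0)$ gives exponential convergence in a ball of fixed radius about $\bar x(u)$, uniformly for $u$ near $u_0$. The constant-input trajectory from $(x_0,u_0)\in Z$ comes arbitrarily close to $\bar x(u_0)$ in finite time, and continuous dependence applies to nearby initial points. By compactness, $\phi(z,\tau)-\bar x(u)=O(e^{-c\tau})$ uniformly on $Z$, for some $c>0$.

Let $A(u)=f_x(\bar x(u),u)$ and $\eta=\phi_u-\bar x'(u)$. Since $A(u)\bar x'(u)+f_u(\bar x(u),u)=0$, the variational equation becomes
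$$\eta_\tau=\big(A(u)+O(e^{-c\tau})\big)\eta+O(e^{-c\tau}).$$
The matrices $A(u)$, $u\in U$, form a compact Hurwitz family. By Gronwall's inequality, $\eta$ and $\eta_\tau$ decay exponentially, uniformly on $Z$. Now $S=h_x\phi_u+h_u$, so after decreasing $c$,

$$\|p-\bar y(u)\|+\|p_\tau\|+\|S-\bar y'(u)\|+\|S_\tau\|=O(e^{-c\tau})\quad\text{on }Z.\tag{13}$$

For large $T$, therefore, $J^{-1}$ is bounded on $Z$ uniformly in $T$. By (13) and (6) we can take $\nu(\tau)=1+O(e^{-c\tau})$ and $w(\theta)=O(e^{-c(T+\theta)})$. This gives the stated $\kappa$ and $\lambda$.

As long as $u$ has stayed in $U$, we have $z\in Z$ and
$$\frac{d}{dt}\bar y(u)=\alpha(t)\big(r(t+T)-\bar y(u)+O(e^{-cT})\big),$$
where the bound on the remainder does not depend on $\alpha$. For large $T$, it follows that $\|\bar y(u)\|$ decreases whenever it is close to $R'$. Hence $u$ never leaves $U$.

(b) The velocity $v=\dot x$ satisfies $\dot v=f_xv+f_u\dot u$. Continue the trajectory beyond $t$ with the input held at $u(t)$. Along this continuation $g_x(z(t))=h_x\Psi(t+T,t)$, so
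$$q(t)=h_x\Psi(t+T,0)v(0)+\int_0^th_x\Psi(t+T,\sigma)f_u\dot u(\sigma)\,d\sigma.$$
This gives (5) with $w(\theta)=c\Gamma e^{-c(T+\theta)}$. Also $\|S\|\le ML_1L_2/c$, so we can take $\nu=\Gamma$.

It remains to prove boundedness. By Proposition 1, $g(z(t))$ is bounded. The zero-input solution $x^0$ from $x(0)$ is bounded because its velocity decays exponentially. Apply the input $\theta u$ on $[0,t]$ and zero afterwards, and differentiate the resulting output in $\theta\in[0,1]$. This yields
$$\|g(x(t),0)-h(x^0(t+T))\|\le\frac\kappa\mu\max_{[0,t]}\|u\|.$$
By Hadamard's theorem, a $C^1$ map of $\mathbb R^k$ whose inverse Jacobian is bounded by $\mu$ has a $\mu$-Lipschitz global inverse. Therefore
$$\|u(t)\|\le\mu\|g(z(t))-g(x(t),0)\|\le\text{const}+\kappa\max_{[0,t]}\|u\|,$$
and $u$ is bounded. The same differentiation gives $\|x-x^0\|\le(ML_1/c)\sup\|u\|$. ∎

### B. The plant as a monotone system

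For monotone plants the required horizon can be found exactly. Inequalities between vectors are componentwise.

**Assumption 3.** 1). We have $k=1$, and $h=h(x)$ is nondecreasing. If $x(0)\le x'(0)$ and $u(\cdot)\le u'(\cdot)$, then $x(t)\le x'(t)$ for all $t\ge0$.

2). Every constant input has a globally asymptotically stable equilibrium $\bar x(u)$, which is continuous in $u$. Every state lies between two such equilibria.

3). We have $J>0$, and $g(x,\cdot)$ maps $\mathbb R$ onto $\mathbb R$ for every $x$. For every $v$, the function $a\mapsto g(\bar x(a),v)$ is strictly increasing.

It follows that $\bar x$ is nondecreasing, that $g$ is nondecreasing in $x$, and that $\bar y(u)=g(\bar x(u),u)$ is strictly increasing. Note that $g(\bar x(a),b)$ is the output $T$ seconds after an input step from $a$ to $b$.

**Proposition 3.** *Suppose that Assumption 3 holds. The closed-loop trajectory exists globally and satisfies $y(t)\to r$, for every constant $r$, every initial state and every schedule, if and only if*

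$$g(\bar x(a),b)>g(\bar x(b),a)\qquad\text{for all }a<b.\tag{14}$$

*Proof.* Condition (14) says that there are no $a<b$ and $r$ with

$$g(\bar x(a),b)\le r\le g(\bar x(b),a).\tag{15}$$

*Sufficiency.* Choose $a_0<u(0)<b_0$ with $\bar x(a_0)\le x(0)\le\bar x(b_0)$. Fix $t$, and let $[a,b]$ be the smallest interval containing $[a_0,b_0]$ and $u([0,t])$. By monotonicity, $\bar x(a)\le x\le\bar x(b)$ on $[0,t]$.

If $b>b_0$, then $e\ge0$ when $u$ first reaches $b$, and this gives the left inequality in (15). Likewise $a<a_0$ gives the right inequality. The two cannot both hold. Hence $b>b_0$ implies $a=a_0$ and $g(\bar x(a_0),b)\le r$, which bounds $b$ independently of $t$. The same reasoning bounds $a$. So the trajectory is bounded and global.

Now let $a=\liminf u$ and $b=\limsup u$. Comparison with the constant inputs $a-\varepsilon$ and $b+\varepsilon$ shows that every limit point of $x(t)$ lies between $\bar x(a)$ and $\bar x(b)$.

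Suppose that $a<b$. Then $u$ crosses each $v\in(a,b)$ at arbitrarily late times, both with $e\ge0$ and with $e\le0$. Hence $g(\bar x(a),v)\le r\le g(\bar x(b),v)$. Letting $v\to b$ on the left and $v\to a$ on the right gives (15), a contradiction.

Thus $z(t)\to(\bar x(a),a)$. The limit of $e/J$ must be zero, since $u$ converges and $\int\alpha=\infty$. Therefore $y(t)\to\bar y(a)=r$.

*Necessity.* Suppose that (15) holds. Start with $v_0=a-1$. By part 3 of Assumption 3 and continuity, we can successively choose $v_j\in(b,b+1]$ for odd $j$, and $v_j\in[a-1,a)$ for even $j$, so that
$$g(\bar x(v_j),v_{j+1})<r\quad(j\text{ even}),\qquad g(\bar x(v_j),v_{j+1})>r\quad(j\text{ odd}).$$
Choose $\delta_j\in(0,(b-a)/2)$, tending to zero, such that the $j$th inequality persists when $\bar x(v_j)$ is replaced by any $x$ with $\|x-\bar x(v_j)\|\le2\delta_j$. Let $N_j$ be the open ball of radius $\delta_j$ about $(\bar x(v_j),v_j)$.

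We steer any point of $N_j$ into $N_{j+1}$ in two phases. Take $j$ even, the other case being symmetric. On the compact set
$$\|x-\bar x(v_j)\|\le2\delta_j,\qquad v_j-\delta_j\le u\le v_{j+1},$$
the function $f$ is bounded and $e/J$ has a positive lower bound. So a large constant speed brings $u$ to $v_{j+1}$ before the trajectory leaves this set. From then on, speed zero would make $z$ converge to the center of $N_{j+1}$. By continuous dependence, a small positive speed, applied for a suitable time of at least one second, brings $z$ into $N_{j+1}$.

Concatenate these phases. All the fast phases lie in one compact set, and each moves $u$ by at least $(b-a)/2$. Hence $\int\alpha=\infty$, and we have a schedule. Along the trajectory,
$$\liminf y\le\bar y(a)<\bar y(b)\le\limsup y,$$
so $y$ does not converge. ∎

*Remark:* By monotonicity, the left side of (14) is nondecreasing in $T$ and the right side is nonincreasing. The horizons satisfying (14) therefore form a half-line, possibly empty. For a linear plant, (14) is the half-rise condition $S(T)>S(\infty)/2$.

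### C. The plant as an LTI system

We now drop all stability assumptions. Let $\dot x=Ax+Bu$ and $y=Cx$, with transfer function $G$ and step response $S(\tau)$. Let $\alpha>0$ be constant. The closed-loop matrix is

$$\Phi_T=\begin{pmatrix}A&B\\-\alpha S(T)^{-1}Ce^{AT}&-\alpha I_k\end{pmatrix}.$$

If $\Phi_T$ is Hurwitz then constants are tracked, because $y=g=r$ at the equilibrium. We say that *long horizons stabilize the plant* if, for all sufficiently large $T$, $S(T)$ is nonsingular and $\Phi_T$ is Hurwitz.

Let $d(s)=\det(sI-A)$. Let $F_T$ be the rational function given, for large $\operatorname{Re}s$, by

$$F_T(s)=\frac{S(T)}\alpha+\int_0^\infty S(T+\tau)e^{-s\tau}d\tau.\tag{16}$$

Integration by parts gives $sF_T(s)=(1+s/\alpha)S(T)+Ce^{AT}(sI-A)^{-1}B$. By the Schur complement formula,

$$\chi_T(s):=\det(sI-\Phi_T)=\alpha^k\,d(s)\,\frac{\det(sF_T(s))}{\det S(T)}.\tag{17}$$

**Proposition 4.** *Let $k=1$, let the realization be minimal, and write $G=b/d$. Let $m\ge0$ be the multiplicity of $0$ as a pole, and suppose that $\alpha$ is not a pole. Long horizons stabilize the plant if and only if $b(0)\ne0$ and one of the following holds.*

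*(i) All nonzero poles have negative real parts, and $m\le4$.*

*(ii) There is a simple real pole $a\in(0,\alpha)$, all other nonzero poles have negative real parts, $m\le1$, and $b(0)b(a)>0$.*

The last inequality says that $G$ has an even number of zeros in $(0,a)$, counted with multiplicity.

*Proof.* Put $P_T(s)=s\,d(s)F_T(s)=S(T)\chi_T(s)/\alpha$. The integral in (16) equals $e^{sT}\big(G(s)/s-\int_0^TS(\tau)e^{-s\tau}d\tau\big)$. Therefore

$$P_T(s)=e^{sT}b(s)+s\,d(s)E_T(s),\tag{18}$$

with $E_T$ entire. In other words, $P_T$ interpolates $e^{sT}b(s)$ at the roots of $s\,d(s)$, with multiplicities. By minimality, $b$ does not vanish at a pole.

*Step 1: restrictions on the poles.* Suppose that long horizons stabilize the plant, and let $s_1,\dots,s_{n+1}$ be the roots of $P_T$. Then $b(0)=P_T(0)\neq0$, and $S(T)$ has constant sign for large $T$.

Let $\xi$ be a pole with $\operatorname{Re}\xi\ge0$. Each factor $\xi-s_i$ has positive real part, so $P_T(\xi)$ has a bounded continuous argument as a function of $T$. But $P_T(\xi)=e^{\xi T}b(\xi)$. Hence $\xi$ is real.

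For real $s>0$,
$$0<\frac{P_T'(s)}{P_T(s)}=\sum_i\operatorname{Re}\frac1{s-s_i}\le\frac{n+1}s.$$
At a multiple positive pole, (18) would make this ratio $T+O(1)$. For two positive poles $a_1<a_2$, it would make the integral of the ratio over $[a_1,a_2]$ equal to $(a_2-a_1)T+O(1)$. Both are impossible. So there is at most one positive pole $a$, and it is simple. Since $P_T$ has no root in $[0,a]$, we also get $b(0)b(a)>0$.

Suppose that such a pole exists and that $m\ge2$. Write $P_T(s)/P_T(0)=\prod_i(1+v_is)$, where $\operatorname{Re}v_i>0$. By (18), $P_T$ and $e^{sT}b$ agree to second order at $0$. Comparing their logarithms gives $\sum v_i=T+O(1)$ and $\sum v_i^2=O(1)$. Hence
$$\sum|v_i|^2=2\sum(\operatorname{Re}v_i)^2-\sum v_i^2\le2\Big(\sum\operatorname{Re}v_i\Big)^2+O(1)=O(T^2).$$
Then $P_T(a)=O(T^{n+1})$, which contradicts $P_T(a)=e^{aT}b(a)$. So $m\le1$.

It remains to decide the two surviving cases, with $b(0)\ne0$.

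*Step 2: all nonzero poles are stable.* Here $S$ is the sum of a decaying term and a polynomial $\pi$ with leading term $\gamma\tau^m/m!$, where $\gamma\ne0$. Thus $S(T)\ne0$ for large $T$, and $F_T(s)/S(T)\to1/\alpha+1/s$ for $\operatorname{Re}s>0$. It follows that $\chi_T\to(s+\alpha)d(s)$ coefficientwise. So $m$ roots tend to $0$, and the others have limits in the open left half-plane.

The contribution of $\pi$ to the integral in (16) is $\sum_j\pi^{(j)}(T)s^{-j-1}$. Therefore, locally uniformly in $\zeta\neq0$,
$$T^{-m-1}F_T(\zeta/T)\to\gamma\,\zeta^{-m-1}\Lambda_m(\zeta),\qquad\Lambda_m(\zeta):=\sum_{j=0}^m\frac{\zeta^j}{j!}.$$
By Rouché's theorem the $m$ small roots are $(\zeta_j+o(1))/T$, where the $\zeta_j$ are the roots of $\Lambda_m$. The Routh test shows that $\Lambda_m$ is Hurwitz for $m\le4$, as noted in [3], [4].

For $m\ge5$ we need a root with strictly positive real part. Suppose that there is none. Apply the Hermite-Biehler theorem to $\Lambda_m(\zeta+\varepsilon)$ and let $\varepsilon\downarrow0$. It follows that $\sum_{j=0}^lX^{l-j}/(m-2j)!$, with $l=\lfloor m/2\rfloor$, has only real roots. Newton's inequality for its three leading coefficients gives
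$$\frac{m(m-1)}{(m-2)(m-3)}\ge\frac{2l}{l-1}\ge\frac{2m}{m-2}.$$
The outer inequality forces $m\le5$. For $m=5$ the first inequality reads $10/3\ge4$, which is false. This settles (i).

*Step 3: one simple positive pole $a$, with $m\le1$ and $b(0)b(a)>0$.* Now $S(T)$ is asymptotic to a nonzero multiple of $e^{aT}$. So $F_T(s)/S(T)\to1/\alpha+1/(s-a)$ for $\operatorname{Re}s>a$, and
$$\chi_T(s)\to s\,(s+\alpha-a)\,\frac{d(s)}{s-a}.$$
If $a>\alpha$, the limit has a positive root and stability fails.

If $a<\alpha$, factor $\chi_T=Q_TH_T$ into real monic polynomials, where $Q_T\to s^{m+1}$ and $H_T$ tends to a Hurwitz polynomial. For large $T$ the numbers $H_T(0)$, $H_T(a)$ and $Q_T(a)$ are positive. By (18), $\chi_T(0)$ and $\chi_T(a)$ have the same sign, so $Q_T(0)>0$. If $m=1$, Eq. (18) also gives $Q_T'(0)/Q_T(0)=T+O(1)>0$. Thus $Q_T$ has degree at most two and positive coefficients, and so it is Hurwitz. ∎

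For multivariable plants we impose a nondegeneracy condition.

**Assumption 4.** 1). The matrix $A$ has no eigenvalue on the imaginary axis, and $G(0)$ is nonsingular.

2). The eigenvalues $a_1,\dots,a_\ell$ with positive real parts, listed by nonincreasing real part, are simple. Two of them have equal real parts only if they are conjugate.

3). Write the residue of $G$ at $a_j$ as $c_jb_j^\top$, and put $\Omega_{ij}=b_i^\top G(0)^{-1}c_j$. The leading principal minors $\Delta_j$ of $\Omega$ are nonzero for $j\le\min(\ell,k)$.

Set $\Delta_0=1$. The minors do not depend on how the residues are factored.

For $n\ge k$, Assumption 4 holds for almost every $(A,B,C)$. Indeed, almost every $A$ has simple eigenvalues satisfying these conditions. For such an $A$, the quantities $\det G(0)$ and $(\det G(0))^j\Delta_j$ are polynomials in $(B,C)$. To see that they are not identically zero, allow complex entries and connect $k$ modes, including the first $j$, each to its own input and output.

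**Proposition 5.** *Suppose that Assumption 4 holds and that $\alpha$ is not an eigenvalue of $A$. Long horizons stabilize the plant if and only if $\ell\le k$ and, for every $j=1,\dots,\ell$,*
$$a_j\text{ is real},\qquad a_j<\alpha,\qquad(-1)^j\Delta_j>0.$$

*Proof.* Up to a decaying term, $S(\tau)=G(0)+\sum_je^{a_j\tau}c_jb_j^\top/a_j$. By (16),
$$sF_T(s)=W_T(s)+\sum_j\theta_j(s)e^{a_jT}c_jb_j^\top,\qquad\theta_j(s)=\frac{s(s+\alpha-a_j)}{\alpha a_j(s-a_j)}.$$
Here $W_T(s)\to(1+s/\alpha)G(0)$ locally uniformly on $\operatorname{Re}s>-\delta$, for some $\delta\in(0,\alpha)$. Expansion in principal minors gives

$$\frac{\det(sF_T(s))}{\det W_T(s)}=\sum_{|I|\le k}\Big(\frac{\det\Omega_{II}}{(1+s/\alpha)^{|I|}}+o(1)\Big)\prod_{j\in I}\theta_j(s)e^{a_jT},\tag{19}$$

$$\frac{\det S(T)}{\det G(0)}=\sum_{|I|\le k}\big(\det\Omega_{II}+o(1)\big)\prod_{j\in I}\frac{e^{a_jT}}{a_j}.\tag{20}$$

The sums are over $I\subset\{1,\dots,\ell\}$. Larger sets contribute nothing, because the matrices concerned have rank at most $k$.

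Suppose first that $\ell>k$ and $a_{k+1}=\bar a_k$. Then (20) is dominated by two nonzero conjugate oscillating terms. So $\det S(T)$ vanishes for arbitrarily large $T$, and long horizons do not stabilize the plant.

In every other case $I=\{1,\dots,l\}$, with $l=\min(\ell,k)$, is the only set of maximal exponential rate. Then $S(T)$ is nonsingular for large $T$, and (17) gives

$$\chi_T(s)\to d(s)\,(s+\alpha)^{k-l}s^l\prod_{j\le l}\frac{s+\alpha-a_j}{s-a_j}.\tag{21}$$

If $\ell>k$, the limit has the unstable root $a_{k+1}$. Hence we may assume that $\ell\le k$.

We next locate the small roots. Let $j$ be the first index with a given real part, and substitute $s=\zeta e^{-T\operatorname{Re}a_j}$ in (19). Note that $\theta_i(0)=0$ and
$$\theta_i'(0)=\frac{a_i-\alpha}{\alpha a_i^2}\ne0.$$
The factors $\theta_i(s)e^{a_iT}$ with $i<j$ tend to infinity. Those with $\operatorname{Re}a_i<\operatorname{Re}a_j$ tend to zero. Divide (19) by the product of the former. The limits below are locally uniform in $\zeta\ne0$, so Rouché's theorem applies to their roots.

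If $\omega:=\operatorname{Im}a_j\ne0$, let $T\to\infty$ through $T_0+2\pi\mathbb N/|\omega|$. The limit is
$$\Delta_{j-1}+2\operatorname{Re}\big(\Delta_j\theta_j'(0)e^{\mathrm i\omega T_0}\big)\zeta+\Delta_{j+1}|\theta_j'(0)|^2\zeta^2.$$
Its outer coefficients are real and nonzero, and $T_0$ can be chosen to make the sum of its roots positive. Then $\chi_T$ has an unstable root for arbitrarily large $T$. So all the $a_j$ must be real, and by (21) they must be less than $\alpha$.

Under these conditions, (21) shows that exactly $\ell$ roots tend to zero, while the others have stable limits. For each $j$ the rescaled limit is $\Delta_{j-1}+\Delta_j\theta_j'(0)\zeta$, which gives the root
$$s=\Big(\frac{\alpha a_j^2}{\alpha-a_j}\,\frac{\Delta_{j-1}}{\Delta_j}+o(1)\Big)e^{-a_jT}.$$
These $\ell$ roots have different orders of magnitude, so they are all the small roots. They are stable for large $T$ if and only if $\Delta_0,\dots,\Delta_\ell$ alternate in sign. ∎

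## III. Examples

### A. Position control and the inverted pendulum

The position-control system of [1] has $G(s)=1/(s(s-a))$, so $b=1$ and $m=1$. Proposition 4 recovers the condition $a<\alpha$ found there by the Routh test. It also shows that this example is extremal when $a>0$. With one more integrator, or one more unstable pole, there is no speed at which long horizons stabilize the plant. (Step 1 of the proof holds for every $\alpha$.)

Zeros matter as well. Long horizons stabilize $\frac{s-3}{(s-2)(s+1)}$ for every $\alpha>2$, but they stabilize $\frac{s-1}{(s-2)(s+1)}$ for no $\alpha$.

At a closed-loop equilibrium of a nonlinear plant we have $e=0$, so the closed-loop Jacobian is the matrix $\Phi_T$ of the linearized plant. The pendulum simulated in [1], linearized at the angle $\pi/6$, has
$$G(s)=\frac1{s^2+0.2s-\sqrt3/2},$$
with one unstable pole $a\approx0.836$. All long horizons therefore give local exponential stability when $\alpha>a$, which includes the value $\alpha=1$ used in [1]. They give instability when $\alpha<a$.

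### B. Nonlinear lags

Consider the cascade $\dot x_i=x_{i-1}-\psi_i(x_i)$, $i=1,\dots,n$, with $x_0=u$ and $y=x_n$. Suppose that $\psi_i\in C^2$ and $0<c_1\le\psi_i'\le c_2$. The matrix $\Psi$ lies entrywise between the transition matrices of the linear cascades with slopes $c_2$ and $c_1$. So Proposition 2(b) applies with one $\Gamma$ for all $T\ge1$. For long horizons, (7) then holds globally, at every speed and for any relative degree $n$.

For one lag $\dot x=u-\psi(x)$ with $c:=\inf\psi'>0$, Assumption 3 holds without any upper bound on $\psi'$. By time $T$, a step response has covered at least the fraction $1-e^{-cT}$ of its distance. Hence (14) holds if $T>(\ln2)/c$.

If $T<(\ln2)/c$, take two equilibria in an interval where $\psi'<(\ln2)/T$. Both responses cover less than half of the distance, so (14) fails. The threshold for global regulation under all schedules is therefore exactly $(\ln2)/c$. A particular constant speed may allow a shorter horizon.

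### C. Sharpness of Proposition 1

Fix $T>0$, a constant $\alpha>0$, and $\gamma>0$. For an integer $N\ge3$ and $L>0$, consider the stable plant
$$G(s)=\frac N{s+N}+\frac\gamma{(1+Ls)^N}.$$
Its impulse response is positive. As $L\to\infty$ we have $S(T)\to1-e^{-NT}$, and the constant (12) satisfies
$$\kappa\to\frac{\gamma+e^{-NT}}{1-e^{-NT}}.$$
This is arbitrarily close to $\gamma$ for large $N$. Moreover, locally uniformly on $\operatorname{Re}\zeta>-1$,
$$sF_T(s)\big|_{s=\zeta/L}\to1+\gamma(1+\zeta)^{-N}.$$

The limit vanishes at $\zeta=-1+\gamma^{1/N}e^{\mathrm i\pi/N}$. This point has positive real part when $\gamma\cos^N(\pi/N)>1$. Since $\cos^N(\pi/N)\to1$, every $\gamma>1$ gives an unstable loop for suitable $N$ and $L$. Thus, for any given $T$ and $\alpha$, the threshold $1$ for $\kappa$ cannot be raised.

Now let $\gamma<1$, so that the loop is stable for large $N$ and $L$. By (8), the transfer function from $\dot r(\cdot+T)$ to $e$ is $S(T)/(\alpha sF_T(s))$. Take a sinusoidal reference of frequency $\tan(\pi/N)/L$. As $L\to\infty$,
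$$\frac{\limsup|e|}\rho\to\frac{1-e^{-NT}}{\alpha\big(1-\gamma\cos^N(\pi/N)\big)}.$$
As $N\to\infty$ this tends to $1/(\alpha(1-\gamma))$. Hence the first bound in (7) is sharp.

## IV. Conclusions

For the stable nonlinear plants of Proposition 2, one open-loop condition on the horizon gives regulation at every controller speed, together with a bound on the output error for time-varying references. For the monotone plants of Assumption 3, the exact condition for regulation under all schedules is the crossing of opposite step responses. For single-input and generic multivariable LTI plants, the long-horizon result of [1] extends to an explicit class of unstable plants and to no others.

Several cases remain open. Propositions 4 and 5 omit speeds equal to a pole, and Proposition 5 omits plants that violate Assumption 4. Both concern all sufficiently long horizons, so they do not exclude stabilization by particular shorter ones. Finally, the output bound in (7) contains the term $\lambda\rho/(1-\kappa)$, which does not decrease with $\alpha$.
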